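\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\ddt}{\frac{\dif}{\dif t}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for Newton-Based Parameter Estimation under Finite Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive estimator that stores past data can converge without persistent excitation. For an exact filtered regression with constant parameters, Chen, Na and Huang showed that the error norm of their Newton-based estimator never exceeds its initial value, and that it decays exponentially under finite excitation. In this paper, a shorter, self-contained proof of that theorem is given for every locally bounded regressor and every tuning allowed by their design. First, the product rule shows that the gain matrix times the information matrix is nondecreasing, because the forgetting factor cancels. Then convergence reduces to the nonsingularity of this product at one instant, which is read off the filter equation. No diagonalization, excitation estimate or separate treatment of persistent excitation is needed, and global existence and strict positivity of the weight are proved along the way. Finally, a disturbance bound is derived under finite excitation when the accumulated residual is bounded, and an example shows that a bounded disturbance alone is not enough.
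\end{abstract}

\begin{IEEEkeywords}
Adaptive parameter estimation, finite excitation, exponential convergence, forgetting factor, monotonicity.
\end{IEEEkeywords}

\section{Introduction}
Gradient and least-squares algorithms are the classical tools of adaptive parameter estimation. Their exponential convergence rests on the persistent excitation (PE) condition \cite{slotine,sastry,ioannou}, which asks the data to be informative on every window of a given length. Many plants are excited only during a transient, so the finite excitation (FE) condition, which asks for one such window, is often more realistic.

Several designs use memory to exploit past excitation. Kreisselmeier \cite{kreisselmeier} accumulated the data in an information matrix, and Na \emph{et al.} \cite{na} combined such a matrix with a pre-filter that avoids state derivatives. Cho \emph{et al.} \cite{cho} obtained parameter convergence under FE in composite adaptive control. Wang \emph{et al.} \cite{wang} built a new regression from the transition matrix of the gradient algorithm. Ortega, Romero and Aranovskiy \cite{ortega} did the same for least squares with the bounded-gain forgetting factor of \cite{slotine}.

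More recently, Chen, Na and Huang \cite{chen} proposed a Newton-based estimator (NBE), in which a least-squares gain $\varGamma$ and an information matrix $\M$ share a time-varying forgetting factor and a time-varying weight. Their main result \cite[Theorem~4]{chen} concerns the exact filtered regression. It states that the error norm never exceeds its initial value and tends to zero exponentially under FE or PE. Their proof, the only one known to us, diagonalizes $\varGamma$ and $\M$ and then estimates how much excitation survives filtering and forgetting.

In this paper, we prove the same theorem without these estimates. The error is driven by the product $\varGamma\M$, and one differentiation shows that this product is symmetric and nondecreasing. It therefore suffices to exclude a null vector at a single instant. A short continuation argument supplies global existence and strict positivity of the weight, both of which are presupposed in \cite{chen}. The algebraic identity behind the monotonicity is known (see Section~\ref{sec:prelim}); the contribution is the shorter argument built on it.

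Section~\ref{sec:problem} sets up the problem and reviews the existing analysis. Two lemmas in Section~\ref{sec:lemmas} lead to the main theorem in Section~\ref{sec:conv}. Sections~\ref{sec:robust} and~\ref{sec:example}, which the main proof does not use, deal with disturbances, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notations:}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For symmetric matrices, $A\geq B$ ($A>B$) means that $A-B$ is positive semi-definite (positive definite), and ``nondecreasing'' refers to this order. The least eigenvalue of a symmetric $A$ is $\mathfrak{e}_{\min}(A)$.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{Problem formulation}
Consider a trajectory on $[t_0,\infty)$ of the system
\begin{equation}\label{system}
\dot{x}=\varphi(x,u)+\varPhi(x,u)\varTheta,\qquad x(t_0)=x_0,
\end{equation}
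with state $x\in\mathbb{R}^q$, input $u$, regressor $\varPhi\in\mathbb{R}^{q\times n}$ and unknown constant $\varTheta\in\mathbb{R}^n$. Along the trajectory, $\varphi$ and $\varPhi$ are known functions of time. We assume that they are measurable and locally bounded; in \cite{chen} they are assumed bounded.

\begin{definition}
For $\alpha>0$, the regressor is $\alpha$-PE if, for some $T>0$, one has $\int_t^{t+T}\varPhi^\top\varPhi\,\dif\tau\geq\alpha I$ for all $t\geq t_0$.
\end{definition}

\begin{definition}
For $\alpha>0$, the regressor is $\alpha$-FE if $\int_{t_F}^{t_F+T}\varPhi^\top\varPhi\,\dif\tau\geq\alpha I$ for some $T>0$ and some $t_F\geq t_0$.
\end{definition}

Thus $\alpha$-PE implies $\alpha$-FE with $t_F=t_0$.

For a constant $\kappa>0$, the signals are filtered by
\begin{equation}\label{filter}
\kappa\dot{x}_f+x_f=x,\qquad
\kappa\dot{\varphi}_f+\varphi_f=\varphi,\qquad
\kappa\dot{\varPhi}_f+\varPhi_f=\varPhi,
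\end{equation}
with $\varphi_f(t_0)=0$ and $\varPhi_f(t_0)=0$. The filtered signals are locally absolutely continuous, and \eqref{filter} holds almost everywhere. With $\Y\triangleq(x-x_f)/\kappa-\varphi_f$, the model under study is
\begin{equation}\label{model}
\Y=\varPhi_f\varTheta .
\end{equation}

\begin{remark}\label{rem:init}
By \eqref{system} and \eqref{filter}, the mismatch $\Y-\varPhi_f\varTheta$ equals $\kappa^{-1}(x_0-x_f(t_0))e^{-(t-t_0)/\kappa}$, so \eqref{model} is exact when $x_f(t_0)=x_0$. In \cite{chen}, $x_f(t_0)=0$, the mismatch is neglected, and the theorem is stated for \eqref{model}. We state it for \eqref{model} too. Section~\ref{sec:example} shows that it fails if the mismatch is kept.
\end{remark}

\subsection{Preliminary results and motivations}\label{sec:prelim}

\subsubsection{Newton-based estimator}
Put $Q\triangleq\varPhi_f^\top\varPhi_f$, which is continuous and positive semi-definite. The NBE of \cite{chen} is
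\begin{align}
\dot{\M}&=-l\M+\ell Q, & \M(t_0)&=0,\label{M}\\
\dot{\N}&=-l\N+\ell\varPhi_f^\top\Y, & \N(t_0)&=0,\label{N}\\
\dot{\varGamma}&=l\varGamma-\ell\varGamma Q\varGamma, & \varGamma(t_0)&=k_0I,\label{G}\\
\dot{\hat{\varTheta}}&=\varGamma(\N-\M\hat{\varTheta}), & \hat{\varTheta}(t_0)&\in\mathbb{R}^n,\label{law}
\end{align}
with forgetting factor and weight
\begin{equation}\label{factors}
l=l_0\Bigl(1-\frac{\|\varGamma\|}{\bar{\gamma}}\Bigr),\qquad
\ell=\ell_0\Bigl(1-\frac{\|\M\|}{\bar{m}}\Bigr).
\end{equation}
Throughout, and as in \cite{chen}, $l_0,\ell_0,\bar{m}>0$ and $\bar{\gamma}>k_0>0$. The estimation error is $\tilde{\varTheta}\triangleq\varTheta-\hat{\varTheta}$.

\subsubsection{Existing analysis}
Table~\ref{tab} sets the steps of the proof in \cite{chen} beside their replacements. That proof obtains $l,\ell\geq0$ in its Lemma~3. It needs $\ell>0$ on the excitation window, and for this it imposes $\|\M\|<\bar{m}$ on $[t_0,t_F+T]$.

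\begin{table}[htb]
\centering
\caption{Comparison of the two proofs (numbers in the middle column refer to \cite{chen})}
\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{p{0.2\linewidth}p{0.38\linewidth}p{0.32\linewidth}}
\hline
Step & Proof in \cite{chen} & This paper\\
\hline
Signs of $l$ and $\ell$ & Difference quotients and an integral equation for $\varGamma^{-1}$, (27)--(30); $\ell>0$ is imposed & One differential inequality for each; gives $l,\ell>0$ and global existence\\
$\varGamma\M\geq0$ & Closed form of $\varGamma^{-1}$ and diagonalization, (23) and (32) & Product rule\\
Bound for all later times & Split-integral estimate of $\M$, inserted into the eigenvalues, (33)--(34) & The same product rule\\
Effect of the filter & Lemma 1, quoted from \cite[Lemma 4.8.3]{ioannou} & Zero output implies zero input\\
PE case & A second estimate, (35) & Special case of FE\\
\hline
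\end{tabular}
\end{table}

\subsubsection{Related least-squares arguments}
It is classical that the least-squares gain is nonincreasing when there is no forgetting, and that a rescaled gain is the transition matrix of the least-squares error equation; see \cite{slotine} and \cite[Eq.~(10)]{ortega}. Identity \eqref{identity} below is equivalent to \cite[Eq.~(23)]{chen}. For a constant weight it already appears in the proof of \cite[Proposition~1]{ortega}, the closest earlier argument. That proof concerns a different estimator, distinguishes two cases according to the behavior of the rescaled gain, and quotes the gain bound from \cite{slotine}. Testing a Gramian on a null vector is also standard; see \cite{dorsey} for a recent instance.

\subsubsection{Facts on differential equations}
We use only the following textbook facts \cite[Chapters~I and~III]{hale}. An equation whose right-hand side is continuous, and locally Lipschitz in the state, on $[t_0,\infty)\times\mathcal{O}$ with $\mathcal{O}$ open has a unique maximal solution in $\mathcal{O}$ from each initial state. If its interval of existence is bounded, this solution leaves every compact subset of $\mathcal{O}$. A linear equation with continuous coefficients is uniquely solvable on the whole interval where they are defined, and its transition matrix is invertible.

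\section{Parameter Estimation with Time-Varying Factors}\label{sec:lemmas}
No excitation is assumed in this section. Equations \eqref{M}, \eqref{G} and \eqref{factors} form a closed, locally Lipschitz system on pairs $(\M,\varGamma)$ of symmetric matrices. It starts in the open set
\[
\mathcal{O}\triangleq\{\|\M\|<\bar{m},\ \|\varGamma\|<\bar{\gamma}\},
\]
on which $l>0$ and $\ell>0$. Let $[t_0,t_*)$ be the interval of its maximal solution in $\mathcal{O}$, and put
\[
z(t)\triangleq k_0^{-1}e^{-\int_{t_0}^t l\,\dif\tau}>0 .
\]

\begin{lemma}\label{lem:product}
On $[t_0,t_*)$ we have $\varGamma>0$ and
\begin{equation}\label{gram}
\M(t)=z(t)\int_{t_0}^t\frac{\ell}{z}\,Q\,\dif\tau,\qquad
\varGamma(t)\M(t)=\int_{t_0}^t z\ell\,\varGamma Q\varGamma\,\dif\tau .
\end{equation}
In particular, $\M\geq0$, and $\varGamma\M$ is symmetric, positive semi-definite and nondecreasing.
\end{lemma}

\begin{IEEEproof}
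Since $\dot z=-lz$, we have $\ddt(\M/z)=(\ell/z)Q$, which gives the first formula. Likewise,
\begin{align}
\ddt(z\varGamma)&=-\ell\varGamma Q\,(z\varGamma),\label{zG}\\
\ddt(\varGamma\M)&=(l\varGamma-\ell\varGamma Q\varGamma)\M+\varGamma(-l\M+\ell Q)
=\ell\varGamma Q\,(I-\varGamma\M).\label{GM}
\end{align}
Thus $z\varGamma$ and $I-\varGamma\M$ both solve the linear equation $\dot X=-\ell\varGamma QX$ with $X(t_0)=I$. Hence they are invertible and
\begin{equation}\label{identity}
I-\varGamma\M=z\varGamma .
\end{equation}
Substituting \eqref{identity} into \eqref{GM} gives the second formula. Finally, the eigenvalues of $\varGamma$ are real and continuous, start at $k_0$ and never vanish, so $\varGamma>0$.
\end{IEEEproof}

\begin{lemma}\label{lem:global}
We have $t_*=\infty$. Thus $\|\varGamma\|<\bar\gamma$, $\|\M\|<\bar m$, $l>0$ and $\ell>0$ for all $t\geq t_0$.
\end{lemma}

\begin{IEEEproof}
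Suppose $t_*<\infty$, and put $c\triangleq(\ell_0/\bar{m})\max_{[t_0,t_*]}\|Q\|$. On $[t_0,t_*)$, drop the terms $-\ell\varGamma Q\varGamma\leq0$ and $-l\M\leq0$ from \eqref{G} and \eqref{M}. Using \eqref{factors} and $A\leq\|A\|I$ for symmetric $A$, we obtain
\begin{align*}
\dot{\varGamma}&\leq l\varGamma\leq l_0(\bar{\gamma}-\|\varGamma\|)I\leq l_0(\bar{\gamma}I-\varGamma),\\
\dot{\M}&\leq \ell Q\leq c(\bar{m}-\|\M\|)I\leq c(\bar{m}I-\M).
\end{align*}
So $e^{l_0t}(\bar{\gamma}I-\varGamma)$ and $e^{ct}(\bar{m}I-\M)$ are nondecreasing, and both are positive definite at $t_0$. As $t_*<\infty$, there is $\varepsilon>0$ such that
\[
0\leq\varGamma\leq(\bar{\gamma}-\varepsilon)I,\qquad
0\leq\M\leq(\bar{m}-\varepsilon)I\qquad\text{on }[t_0,t_*).
\]
The solution therefore stays in a compact subset of $\mathcal{O}$, which contradicts $t_*<\infty$.
\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}
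We can now prove \cite[Theorem~4]{chen}. Let $\beta(t)\triangleq\mathfrak{e}_{\min}\bigl(\varGamma(t)\M(t)\bigr)\geq0$. This number depends only on the tuning constants and on the signal $\varPhi$ up to time $t$.

\begin{theorem}\label{main}
Consider the model \eqref{model} with $\varPhi$ measurable and locally bounded, and let $\kappa,l_0,\ell_0,\bar{m}>0$ and $\bar{\gamma}>k_0>0$. The NBE \eqref{M}--\eqref{factors} has a unique solution on $[t_0,\infty)$, and:
\begin{enumerate}
\item $\|\tilde{\varTheta}(t)\|\leq\|\tilde{\varTheta}(t_0)\|$ for all $t\geq t_0$;
\item if $\varPhi$ is $\alpha$-FE (in particular, if it is $\alpha$-PE) and $t_1\triangleq t_F+T$, then $\beta(t_1)>0$ and
\[
\|\tilde{\varTheta}(t)\|\leq e^{-\beta(t_1)(t-t_1)}\|\tilde{\varTheta}(t_0)\|
\qquad\text{for all }t\geq t_1 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:global}, $\M$ and $\varGamma$ exist on $[t_0,\infty)$, and then so do the solutions of the linear equations \eqref{N} and \eqref{law}. By \eqref{model} and \eqref{M}, $\M\varTheta$ solves \eqref{N}. Hence $\N=\M\varTheta$ and $\dot{\tilde{\varTheta}}=-\varGamma\M\tilde{\varTheta}$.

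1) Fix $s\geq t_0$. Since $\varGamma\M$ is nondecreasing by Lemma~\ref{lem:product}, for $t\geq s$ we have
\[
\ddt\|\tilde{\varTheta}\|^2=-2\tilde{\varTheta}^\top\varGamma\M\tilde{\varTheta}\leq-2\beta(s)\|\tilde{\varTheta}\|^2,
\]
and therefore
\begin{equation}\label{decay}
\|\tilde{\varTheta}(t)\|\leq e^{-\beta(s)(t-s)}\|\tilde{\varTheta}(s)\| .
\end{equation}
Taking $s=t_0$ proves the first claim.

2) By \eqref{decay} with $s=t_1$ and the first claim, it remains to show that $\beta(t_1)>0$. Otherwise $\varGamma(t_1)\M(t_1)\omega=0$ for a unit vector $\omega$. Since $\varGamma>0$, also $\M(t_1)\omega=0$, and \eqref{gram} gives
\[
\int_{t_0}^{t_1}\frac{\ell}{z}\,\|\varPhi_f\omega\|^2\,\dif\tau=0 .
\]
As $\ell/z>0$, the continuous function $\varPhi_f\omega$ vanishes on $[t_0,t_1]$. By \eqref{filter}, $\varPhi\omega=\kappa\dot{\varPhi}_f\omega+\varPhi_f\omega=0$ almost everywhere on that interval. This contradicts $\int_{t_F}^{t_1}\|\varPhi\omega\|^2\,\dif\tau\geq\alpha$.
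\end{IEEEproof}

\begin{remark}
Nothing is lost in the rate, because $\beta$ is the exact eigenvalue that \cite{chen} bounds from below. The explicit constants given there can be recovered as follows. By \eqref{identity}, $\varGamma\M=(\M+zI)^{-1}\M$, so $\beta=\mu/(1+\mu)$ with $\mu=\mathfrak{e}_{\min}(\M/z)$. Suppose $\int_s^{s+T}Q\,\dif\tau\geq\alpha'I$ with $\alpha'>0$, and put $\underline{\ell}\triangleq\min_{[s,s+T]}\ell>0$. Since $z$ decreases, \eqref{gram} gives $\mu(s+T)\geq\alpha'\underline{\ell}/z(s)$. Hence
\[
\beta(t)\geq\frac{\alpha'\underline{\ell}}{\alpha'\underline{\ell}+z(s)}
\geq\frac{\alpha'\underline{\ell}}{\alpha'\underline{\ell}+k_0^{-1}},\qquad t\geq s+T .
\]
The first bound with $s=t-T$ gives $\beta_P$ of \cite{chen}, and the second with $s=t_F$ gives $\beta_F$. Under FE, such an $\alpha'$ exists for $s=t_F$, by the last step of the proof applied on $[t_F,t_1]$.
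\end{remark}

\begin{remark}
Forgetting shrinks $\M$ and enlarges $\varGamma$ at the same rate, so neither matrix need be monotone. The two effects cancel in \eqref{GM}. This is why the past excitation does not have to be tracked, and why the particular formulas \eqref{factors} matter only in keeping the solution inside $\mathcal{O}$.
\end{remark}

\section{Robustness Analysis}\label{sec:robust}
Now add a bounded measurable disturbance $\Delta$ to the right-hand side of \eqref{system}. The model becomes
\begin{equation}\label{modeld}
\Y=\varPhi_f\varTheta+\Delta_f,\qquad
\kappa\dot{\Delta}_f+\Delta_f=\Delta,\qquad
\Delta_f(t_0)=\frac{x_0-x_f(t_0)}{\kappa}.
\end{equation}
The equations for $\M$ and $\varGamma$ do not involve $\Y$, so everything proved about these matrices remains valid. With the residual $\varLambda\triangleq\N-\M\varTheta$, equations \eqref{M}, \eqref{N} and \eqref{law} give
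\begin{equation}\label{errd}
\dot{\tilde{\varTheta}}=-\varGamma\M\tilde{\varTheta}-\varGamma\varLambda,\qquad
\varLambda(t)=z(t)\int_{t_0}^t\frac{\ell}{z}\,\varPhi_f^\top\Delta_f\,\dif\tau .
\end{equation}

\begin{theorem}\label{robust}
For the model \eqref{modeld}, suppose that $\varPhi$ is $\alpha$-FE and that $\|\varLambda\|\leq\bar{\varLambda}$ on $[t_0,\infty)$. Then the NBE satisfies
\[
\|\tilde{\varTheta}(t)\|\leq e^{-\beta(t_1)(t-t_1)}\|\tilde{\varTheta}(t_1)\|
+\frac{\bar{\gamma}\bar{\varLambda}}{\beta(t_1)},\qquad t\geq t_1=t_F+T .
\]
\end{theorem}

\begin{IEEEproof}
The function $\beta$ is nondecreasing. By \eqref{decay}, the transition matrix of the unperturbed error equation from $s$ to $t$ therefore has norm at most $e^{-\beta(t_1)(t-s)}$ for $t\geq s\geq t_1$. Apply variation of constants to \eqref{errd} and use $\|\varGamma\varLambda\|\leq\bar{\gamma}\bar{\varLambda}$.
\end{IEEEproof}

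The hypothesis on $\varLambda$ holds, for instance, if $\varPhi_f^\top\Delta_f$ is integrable on $[t_0,\infty)$, because $z$ decreases and $\ell\leq\ell_0$. Theorem~\ref{robust} is narrower than the separate robustness claim \cite[Theorem~5]{chen}, which assumes only that $\Delta$ is bounded. The next section shows that this claim fails as stated, even under FE. For a different estimator, a bound on the analogous residual is proved in \cite{ogri} under an additional PE condition on a subspace.

\section{Illustrative Example}\label{sec:example}
Take $t_0=0$ and the scalar system
\[
\dot{x}=-x+u\varTheta+\Delta,\qquad u=\kappa\dot{g}+g,\qquad g(t)=\frac{t}{1+t^2}.
\]
The state is bounded, the regressor $\varPhi=u$ is bounded and FE, and $\varPhi_f=g$. Note that $E\triangleq\int_0^\infty g^2\,\dif\tau$ is finite, whereas $\int_0^\infty g\,\dif\tau=\infty$. Choose any admissible tuning, let $\hat{\varTheta}(0)=\varTheta$, and suppose $\Delta_f\geq0$.

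From \eqref{M} and \eqref{factors}, $\dot{\ell}\geq-(\ell_0/\bar{m})g^2\ell$, so $\ell\geq\ell_0e^{-\ell_0E/\bar{m}}$. From \eqref{zG}, $z\varGamma\geq e^{-\ell_0\bar{\gamma}E}$. Since $1/z\geq k_0$, \eqref{errd} yields
\[
\varGamma(t)\varLambda(t)\geq C\int_0^t g\Delta_f\,\dif\tau,\qquad
C\triangleq k_0\ell_0e^{-\ell_0E(\bar{\gamma}+1/\bar{m})}>0 .
\]
Also $\varGamma\M\leq1$ by \eqref{identity}. Solving \eqref{errd} and keeping only $s\in[t-1,t]$ gives, for $t\geq1$,
\begin{equation}\label{drift}
\hat{\varTheta}(t)-\varTheta
=\int_0^t e^{-\int_s^t\varGamma\M\,\dif\tau}\,\varGamma(s)\varLambda(s)\,\dif s
\geq\frac{C}{e}\int_0^{t-1}g\Delta_f\,\dif\tau .
\end{equation}

First, let $x_0=x_f(0)=0$ and $\Delta\equiv1$. Then $\Delta_f=1-e^{-t/\kappa}$, and \eqref{drift} shows that $\hat{\varTheta}(t)\to\infty$. Thus the hypothesis on $\varLambda$ cannot be dropped from Theorem~\ref{robust}.

Next, let $x_0=1$, $x_f(0)=0$ and $\Delta\equiv0$. Then $\Delta_f=e^{-t/\kappa}/\kappa$ is the mismatch of Remark~\ref{rem:init}, and \eqref{drift} keeps the error away from zero for $t\geq2$. Thus Theorem~\ref{main} does not extend to the model with this mismatch, which the initialization $x_f(t_0)=x_0$ removes.

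\section{Conclusion}\label{sec:concl}
For the exact filtered regression, the convergence theorem of Chen, Na and Huang follows from three elementary facts. The product $\varGamma\M$ is nondecreasing, the two time-varying factors cannot reach zero in finite time, and a first-order filter with zero output has zero input. The proof covers all locally bounded regressors and all admissible tunings, and it retains the original rates. With disturbances, finite excitation gives a bounded error when the accumulated residual is bounded, but not for every bounded disturbance.

\end{document}
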